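# PAYING ONLY FOR VARIANCE: SHAPLEY VARIANCE DETERMINES THE COST OF SHAPLEY VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player's Shapley variance measures how much its marginal contribution changes across coalitions. It is known to determine the error of Monte Carlo estimators of the Shapley value. We show that it also determines the error of the best possible estimator. For games whose Shapley standard deviations are at most $\sigma_1\ge\dots\ge\sigma_d$, estimating the Shapley vector to Euclidean error $\epsilon$ takes

$$d+\min_{0\le r\le d}\Big\{2^r+\epsilon^{-2}\big(\textstyle\sum_{j>r}\sigma_j\big)^2\Big\}$$

value queries, up to factors polylogarithmic in this quantity. The lower bound holds for every variance profile, against adaptive estimators that know the profile. One unbiased, polynomial-time estimator attains the upper bound without knowing the profile and without any bound on values or higher moments. This is possible even though approximating the variances themselves takes exponentially many queries. On some games, our squared error is smaller by a factor of nearly $d$ than that of any estimator that samples coalitions uniformly within sizes, whatever surrogate it fits. The same sampler also estimates Shapley variance, with an effective number of players replacing $d$ in the Monte Carlo rate.

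## 1 INTRODUCTION

Shapley values divide the output of a model among its features, training examples, or components (Shapley, 1953; Lundberg & Lee, 2017; Ghorbani & Zou, 2019). Their cost is dominated by evaluating the model on coalitions, and one evaluation may mean retraining it. Which properties of a game determine how many evaluations are needed?

Let $f:2^{[d]}\to\mathbb R$ be a game with $d\ge2$ players, and write $\Delta_if(S)=f(S\cup\{i\})-f(S)$. A *Shapley context* for player $i$ is the set $S$ of its predecessors in a uniform permutation. The Shapley value and the *Shapley variance* (Kargin, 2005) are

$$\phi_i(f)=\mathbb E_S[\Delta_if(S)],\qquad \sigma_i^2(f)=\operatorname{Var}_S(\Delta_if(S)).\tag{1}$$

Anonymous (2026) develops algorithms for the Shapley variance and uses it to explain the behavior of particular Shapley value estimators. With $n$ queries, permutation Monte Carlo (MC) has squared error about $\frac dn\sum_i\sigma_i^2(f)$, and splitting this sum by parity decides when paired sampling helps. That analysis leaves open **whether Shapley variance describes the difficulty of the problem or only the error of these estimators**.

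The factor $d$ looks wasteful when a few players account for most of the variance. If the variances were known, sampling player $i$ in proportion to $\sigma_i$ would give error of order $(\sum_i\sigma_i)^2/n$ (Neyman, 1934). But Anonymous (2026, Lemma G.1) shows that approximating a single Shapley variance within any constant factor requires $\Omega(2^d)$ queries. **An estimator that adapts to the variances on every game must therefore do so without learning them.**

### 1.1 Our Contributions

We **determine the query complexity of Shapley values for every variance profile**, up to logarithmic factors (Theorem 4.2). For $\boldsymbol\sigma\in\mathbb R_{\ge0}^d$ with sorted entries $\sigma_{(1)}\ge\dots\ge\sigma_{(d)}$, the answer is

$$N(\boldsymbol\sigma,\epsilon)=d+\min_{0\le r\le d}\Big\{2^r+\frac{\tau_r(\boldsymbol\sigma)^2}{\epsilon^2}\Big\},\qquad \tau_r(\boldsymbol\sigma)=\sum_{j>r}\sigma_{(j)}.\tag{2}$$

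The three terms pay for reading the additive part of the game, enumerating the $r$ most variable players, and sampling the others. Table 1 gives examples.

| Profile $\sigma_{(j)}$ | Permutation MC | Neyman allocation, variances known | Optimal, variances unknown |
|---|---|---|---|
| $1$ | $d^2/\epsilon^2$ | $d^2/\epsilon^2$ | $d^2/\epsilon^2$ |
| $1/j$ | $d/\epsilon^2$ | $d+1/\epsilon^2$ | $d+1/\epsilon^2$ |
| $2^{-j}$ | $d/\epsilon^2$ | $d+1/\epsilon^2$ | $d+1/\epsilon^{2/3}$ |

*Table 1: Queries needed for error $\epsilon$, up to logarithmic factors, when $d^{-O(1)}\le\epsilon\le1$.*

We give **one estimator, DescentSHAP, that attains (2) on every game from the query budget alone** (Theorem 3.5). Its simplest form also has a guarantee for each player: mean squared error $\tilde O\big(\frac1n\sum_j\min\{\sigma_i^2,\sigma_j^2\}\big)$ (Theorem 3.2).

We **locate existing estimators relative to this optimum**. If only the total variance is bounded, permutation MC is minimax optimal within a constant at polynomial budgets (Corollary 4.3). If the variances are uneven, every estimator that samples uniformly within coalition sizes can lose a factor of nearly $d$ (Theorem 4.5).

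Finally, we obtain an **unbiased estimator of Shapley variance** that improves on the MC rate when the variances are uneven (Theorem 5.1).

### 1.2 Related Work

Permutation sampling is analyzed by Castro et al. (2009), and Castro et al. (2017) allocate samples using pilot variance estimates. Most recent estimators instead reuse each sampled coalition for all players. Examples are KernelSHAP, LeverageSHAP, RegressionMSR, PolySHAP, OddSHAP, and Adalina (Lundberg & Lee, 2017; Musco & Witter, 2025; Witter et al., 2025; Fumagalli et al., 2026a;b; Li et al., 2026). The available error bounds scale as $d/n$ times a weighted squared norm of the game or of a residual. Liu et al. (2026) unify such estimators through their first-order error and optimize the sampling law and surrogate. Rundel et al. (2026) choose coalitions adaptively under a Gaussian process model. Uribarri & Matakos (2026) prove lower bounds for *exact* recovery in terms of interaction order. To our knowledge, no earlier work gives matching bounds in terms of Shapley variances.

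Several of our tools come from other areas. Binary search between two inputs and resampling a block of coordinates are standard in junta testing (Fischer et al., 2004; Blais, 2009). Our player selection resembles the tree search of Kushilevitz & Mansour (1993). The sampler uses a heavy-path decomposition (Sleator & Tarjan, 1983) with a random starting level, as in unbiased multilevel estimation (Rhee & Glynn, 2015). Heinrich (2024) shows that adapting to unknown row norms helps in mean computation. Our lower bound adapts the rank–trace argument used for quadrature by Vybíral (2020) and Hinrichs et al. (2021). It also uses the classical treatment of adaptive queries under Gaussian priors (Traub et al., 1988).

## 2 PRELIMINARIES

An *$n$-query estimator* is a randomized, possibly adaptive algorithm that reads at most $n$ exact values of $f$. The letters $c,C$ denote positive absolute constants. Running times count real arithmetic operations and draws from one-dimensional distributions.

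**Definition 2.1 (Query Complexity).** Let $\mathcal G(\boldsymbol\sigma)$ be the set of games with $\sigma_i(f)\le\sigma_i$ for all $i$. Let $Q(\boldsymbol\sigma,\epsilon)$ be the least $n$ such that some $n$-query estimator achieves $\|\hat{\boldsymbol\phi}-\boldsymbol\phi(f)\|_2\le\epsilon$ with probability at least $2/3$ for every $f\in\mathcal G(\boldsymbol\sigma)$. The estimator may depend on $\boldsymbol\sigma$ and $\epsilon$.

A set is *$p$-random* if it includes each eligible player independently with probability $p$. A Shapley context for $i$ is a $p$-random subset of $[d]\setminus\{i\}$ with $p$ uniform on $[0,1]$ (Owen, 1972). For a $p$-random set $R$, the Efron–Stein inequality (Efron & Stein, 1981) states that

$$\operatorname{Var}g(R)\le p(1-p)\sum_j\mathbb E\big[\Delta_jg(R\setminus\{j\})^2\big].\tag{3}$$

We write $s_i(g)=(\mathbb E_S[\Delta_ig(S)^2])^{1/2}$, so $s_i^2=\sigma_i^2+\phi_i^2$.

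Adding null players does not change the marginal-contribution distribution of any other player. For the algorithms we therefore assume $d=2^L$, which at most doubles $d$ and $N(\boldsymbol\sigma,\epsilon)$. We put $\Lambda=L(L+1)^2$.

**Definition 2.2 (Pair Law).** Let $\mathbb E_p$ denote expectation over independent $p$-random sets $X,Y\subseteq[d]$. For $F$ vanishing when $X=Y$, put

$$\mathbb M[F]=\int_0^1\frac{\mathbb E_p[F]}{2p(1-p)}\,dp,\qquad Z=\mathbb M\big[\mathbf 1[X\ne Y]\big].$$

The *pair law* is the distribution on unequal pairs with expectation $\mathbb M/Z$. For $A\subseteq[d]$, the *hybrid* is $X^A=(X\setminus A)\cup(Y\cap A)$.

To sample the pair law, draw $p$ with density $Z^{-1}\sum_{j=0}^{d-1}(1-2p(1-p))^j$, then draw $X,Y$ conditioned on being different. The $j$th term of the sum integrates to at most $2/(j+1)$, so $Z\le2(L+1)$.

## 3 ESTIMATING SHAPLEY VALUES

### 3.1 Sampling a Player by Descent

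We use about $\log d$ queries to find a player whose marginal contribution is large, in such a way that its selection probability is known exactly.

Place the players at the leaves of a complete binary tree of depth $L$. For an interval $B$ of leaves, let $A$ be the set of players to its left and define the increment

$$D(B)=g(X^{A\cup B})-g(X^A).\tag{4}$$

We identify each node with its interval. Of two siblings, the one with larger $|D|$ is *heavy* and the other is *light*. In a tie, the left sibling is heavy.

**Algorithm 1** Descent Draw

**Require:** A game $g$.

1. Draw $(X,Y)$ from the pair law. Independently place the players at the leaves in uniform order.
2. Draw $\ell$ uniformly from $\{0,\dots,L\}$.
3. If $\ell=0$, start at the root and set $w=1$. Otherwise, choose a uniform node of depth $\ell-1$, start at its light child, and set $w=2^{\ell-1}$.
4. Follow heavy children down to a leaf $I$.
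5. **return** $I$, $\ \delta=(\mathbf 1[I\in Y]-\mathbf 1[I\in X])D(\{I\})$, and $W=Z(L+1)w$.

A draw evaluates two endpoints and one midpoint per split, so it uses at most $L+2$ queries.

**Lemma 3.1 (Descent Moments; proof in Appendix A.1).** *For every game $g$ and player $i$,*

$$\mathbb E\big[W\delta\,\mathbf 1[I=i]\big]=\phi_i(g),\qquad \mathbb E\big[W^2\delta^2\,\mathbf 1[I=i]\big]\le6\Lambda\sum_{j=1}^d\min\{s_i^2(g),s_j^2(g)\}.$$

A player receives a large weight only if one of its deep ancestors is light. In that case its contribution is bounded by the increments of nearby players. The fraction of players that are nearby cancels the weight.

The lemma involves second moments. To replace them by variances, we subtract an additive game read from one permutation. Algorithm 2 does this and optionally subtracts a second surrogate, described in Section 3.2. The surrogate-plus-correction form follows Witter et al. (2025).

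**Algorithm 2** DescentSHAP

**Require:** A game $f$ and integers $m\ge1$ and $0\le r\le d$.

1. Let $\beta_i$ be the marginal contributions along one uniform permutation. Set $g(S)=f(S)-\sum_{i\in S}\beta_i$.
2. If $r=0$, set $\hat h=0$. Otherwise, obtain $\hat h$ by running Algorithm 3 on $g$.
3. Make $m$ independent descent draws $(I_t,\delta_t,W_t)$ on $g-\hat h$.
4. **return** $\hat\phi_i=\beta_i+\phi_i(\hat h)+\frac1m\sum_tW_t\delta_t\mathbf 1[I_t=i]$ for every $i$.

By Lemma 3.1 and linearity, DescentSHAP is unbiased for every $r$ and $m$.

**Theorem 3.2 (Error for Each Player).** *With $r=0$, DescentSHAP uses at most $d+1+m(L+2)$ queries. For every game and every player,*

$$\mathbb E\big[(\hat\phi_i-\phi_i(f))^2\big]\le\frac{12\Lambda}{m}\sum_{j=1}^d\min\{\sigma_i^2(f),\sigma_j^2(f)\}.\tag{5}$$

*Proof.* We have $s_j^2(g)=\sigma_j^2(f)+(\beta_j-\phi_j(f))^2$, so

$$\mathbb E[s_j^2(g)]=2\sigma_j^2(f).\tag{6}$$

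Apply Lemma 3.1 conditionally on $\boldsymbol\beta$, and use $\mathbb E\min\{U,V\}\le\min\{\mathbb EU,\mathbb EV\}$. □

For a budget $n\ge Cd$, the prefactor in (5) is $O(\log^4d/n)$. For comparison, fix $\alpha\in[0,2]$ and allocate independent marginal samples in proportion to $\sigma_j^\alpha$. Player $i$ then has error of order $\frac1n\sum_j\sigma_i^{2-\alpha}\sigma_j^\alpha$, and each term is at least $\min\{\sigma_i^2,\sigma_j^2\}$. Up to logarithms, one run therefore matches uniform, Neyman, and variance-proportional allocation for every player at once.

### 3.2 A Surrogate for the Most Variable Players

Sampling is not optimal for the very largest variances, because $n$ queries suffice to enumerate nearly $\log_2n$ players. An *$H$-junta* is a game that depends only on $S\cap H$. Let $\mu$ be the law of a $p$-random subset of $[d]$ with $p$ uniform, and let $\|\cdot\|_\mu$ be its $L^2$ norm. Put $\tau(H)=\sum_{j\notin H}s_j(g)$.

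**Lemma 3.3 (Junta Approximation; proof in Appendix B.1).** *For every game $g$ and every set $H$ of $r\ge1$ players, some $H$-junta $h$ satisfies*

$$\|g-h\|_\mu^2\le2\tau(H)^2,\qquad s_j^2(g-h)\le6r\,\tau(H)^2\quad\text{for all }j\in H.$$

We cannot hope to identify the most variable players, since their variance may come from coalitions we never see. Lemma 3.3 makes this unnecessary. Any variation beyond that of a junta is bounded in terms of the remaining players, and a junta has only $2^r$ patterns to inspect.

**Algorithm 3** Junta Surrogate

**Require:** A game $g$ and $1\le r\le d$. Set $M=640r^2L2^r$.

1. Fix a complete binary tree on the players, and keep its root.
2. At each of the $L$ levels, score every child $A$ of a kept node by $\frac1M\sum_{t=1}^M(g(X_t)-g(X_t^A))^2$. Each term uses a fresh uniform $p$ and fresh independent $p$-random sets $X_t,Y_t$. Keep the $r$ highest-scoring nodes of the level, or all of them if there are fewer.
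3. Let $J$ be the $r$ kept leaves. For each $z\subseteq J$, draw $S_z$ from $\mu$ conditioned on $S_z\cap J=z$.
4. **return** the junta $\hat h(S)=g(S_{S\cap J})$.

To draw $S_z$, take $p\sim\mathrm{Beta}(|z|+1,r-|z|+1)$ and add to $z$ a $p$-random subset of $[d]\setminus J$. The algorithm uses at most $2561r^3L^22^r$ queries, and $\boldsymbol\phi(\hat h)$ is computed by enumeration.

**Lemma 3.4 (Player Selection; proof in Appendix B.2).** *For any fixed set $H$ of $r$ players, $\tau(J)\le66r^2\sqrt L\,\tau(H)$ with probability at least $0.9$.*

**Theorem 3.5 (Adaptive Upper Bound; proof in Appendix B.3).** *For every game and every $1\le r\le d$, with probability at least $0.8$,*

$$\|\hat{\boldsymbol\phi}-\boldsymbol\phi(f)\|_2^2\le\frac{Cr^7L^4}{m}\,\tau_r(\boldsymbol\sigma(f))^2.\tag{7}$$

*Given a budget $n\ge2$, one can choose $r$ and $m$ from $n$ and $d$ alone so that the following holds. For every $f$ and $\epsilon$ with $n\ge CN(\boldsymbol\sigma(f),\epsilon)\log^{12}n$, DescentSHAP uses at most $n$ queries, runs in time polynomial in $n$, and has error at most $\epsilon$ with probability at least $0.8$.*

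## 4 LIMITS OF ESTIMATION

A lower bound must cover designs that cancel interactions by combining many correlated values. We construct Gaussian games for which the weights of any $n$-query linear estimator form a matrix of rank at most $n$. The rank then limits the possible cancellation.

**Theorem 4.1 (Lower Bound for a Set of Players; proof in Appendix C.2).** *Let $n\ge d$, and let $K$ be a set of players of even size $k$ with $\binom k{k/2}\ge16n$. For every profile $\boldsymbol\sigma$ and every $n$-query estimator, there is $f\in\mathcal G(\boldsymbol\sigma)$ such that, with probability at least $1/2$,*

$$\sum_{i\in K}(\hat\phi_i-\phi_i(f))^2\ge\frac{c\,k^2\min_{i\in K}\sigma_i^2}{n\log^5n}.$$

*If $k\ge16\lceil\log_28n\rceil$, the factor $\log^5n$ can be replaced by $\log^2n$.*

Together with Theorem 3.5, this gives our main result.

**Theorem 4.2 (Shapley Variance Determines Query Complexity).** *For every profile $\boldsymbol\sigma$ and every $\epsilon>0$, with $N=N(\boldsymbol\sigma,\epsilon)$,*

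$$\frac{cN}{\log^7N}\le Q(\boldsymbol\sigma,\epsilon)\le CN\log^{12}N.$$

*DescentSHAP attains the upper bound given only the budget.*

*Proof.* The upper bound follows from Theorem 3.5, since $N$ is nondecreasing in each $\sigma_i$.

For the lower bound, suppose $n$ queries suffice. Additive games belong to $\mathcal G(\boldsymbol\sigma)$ and force $n\ge d$ (Appendix C.1). Let $k_0$ be the least even integer with $\binom{k_0}{k_0/2}\ge16n$. Since $\binom k{k/2}\ge2^k/(k+1)$, we have $2^{k_0}=O(n\log n)$. If $k_0\ge d$, taking $r=d$ in (2) gives $N=O(n\log n)$.

Otherwise, for each $k_0<j\le d$, apply Theorem 4.1 to the $2\lfloor j/2\rfloor$ players with largest $\sigma_i$. This gives $\sigma_{(j)}\le C\epsilon\sqrt{n\log^5n}/j$. Summing over $j$ gives $\tau_{k_0}(\boldsymbol\sigma)^2/\epsilon^2=O(n\log^7n)$. In both cases $N=O(n\log^7n)$. □

For a bound on the total variance, the same construction is sharp within a constant. The next two results are proved in Appendix C.3.

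**Corollary 4.3 (Total Variance).** *Fix $a>1$. For large $d$ and $2d\le n\le d^a$, the minimax expected squared error over games with $\sum_i\sigma_i^2(f)\le V$ is $\Theta_a(dV/n)$. Permutation MC attains this rate.*

The guarantee (5) is also nearly optimal rank by rank, outside the first $O(\log n)$ ranks.

**Corollary 4.4 (Individual Errors).** *Let $n\ge d$. For any $n$-query estimator, let $e_i$ be its worst mean squared error for player $i$ over $\mathcal G(\boldsymbol\sigma)$. For $16\lceil\log_28n\rceil<k\le d/2$, the $k$th largest of these errors satisfies*

$$e_{(k)}\ge\frac{c}{n\log^3n}\sum_{j=1}^d\min\{\sigma_{(2k)}^2,\sigma_j^2\}.$$

**Sampling by size.** A *size-sampling estimator* has an independent uniform ordering of the coalitions of each size. In one *read*, it names a size and receives the next coalition $S$ of that size, together with $f(S)$ and $f(S^c)$. It may choose sizes adaptively and process the values arbitrarily. This covers paired and unpaired sampling, with or without replacement. In particular, it covers the six coalition-reuse estimators named in Section 1.2.

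**Theorem 4.5 (Separation; proof in Appendix C.4).** *Let $d$ be large and $d^2\le n\le2^{cd}$. For every size-sampling estimator with $n$ reads, there is a game with $\sum_i\sigma_i(f)=O(\log n)$ on which its squared error is $\Omega(d/n)$ with probability at least $1/2$.*

On the same game, Theorem 3.2 gives expected squared error $O(\log^6n/n)$.

## 5 APPLICATIONS TO ESTIMATING SHAPLEY VARIANCE

Descent draws also estimate the variance. Run Algorithm 2 with $r=0$. After draw $t$, use two more queries to compute $\delta_t'=\Delta_{I_t}g(S)$ at a fresh Shapley context $S$. Return

$$\hat\sigma_i^2=\frac1m\sum_{t=1}^mW_t\,\delta_t(\delta_t-\delta_t')\,\mathbf 1[I_t=i].$$

Let $\kappa_i$ be the kurtosis of $\Delta_if(S)$, with $\kappa_i=1$ when $\sigma_i(f)=0$.

**Theorem 5.1 (Variance Estimation; proof in Appendix A.2).** *This estimator is unbiased, uses at most $d+1+m(L+4)$ queries, and satisfies*

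$$\mathbb E\|\hat{\boldsymbol\sigma}^2-\boldsymbol\sigma^2(f)\|_2^2\le\frac{1248\Lambda}{m}\Big(\sum_i\sqrt{\kappa_i}\,\sigma_i^2(f)\Big)^2.$$

The MC estimator has leading error $\frac dn\sum_i(\kappa_i-1)\sigma_i^4$ (Anonymous, 2026, Lemma B.1). Suppose the kurtoses of the players with positive variance lie between $2$ and a constant, and normalize errors by $\sum_i\sigma_i^4$. For $n\ge Cd$, the MC error is $\Theta(d/n)$, while ours is

$$O\Big(\frac{d_{\rm eff}\log^4d}{n}\Big),\qquad d_{\rm eff}=\frac{(\sum_i\sigma_i^2)^2}{\sum_i\sigma_i^4}\le d.$$

## LIMITATIONS AND FUTURE WORK

Our optimality statements concern the class of games with a given variance profile. A game with further structure, such as low interaction order or a small range, can be cheaper than (2), and a regression estimator can then be more accurate than ours. The logarithmic factors are large and we report no experiments, so the results do not establish a gain at small $d$. Descent draws can correct any surrogate whose Shapley values are computable, which suggests combining them with tree and polynomial surrogates. The exact logarithmic factors, and the optimality of Theorem 5.1, remain open.

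## A DESCENT DRAWS

Write $s_j=s_j(g)$, $\rho_j=(\mathbb E_S[\Delta_jg(S)^4])^{1/4}$, $\xi_j=\mathbf 1[j\in Y]-\mathbf 1[j\in X]$, and $D_j=D(\{j\})$.

**Lemma A.1 (Increments).** *For every fixed leaf order, player $i$, and interval $B$,*

$$\mathbb M[\xi_iD_i]=\phi_i(g),\qquad\mathbb M[D_i^2]=s_i^2,\qquad\mathbb M[D_i^4]=\rho_i^4,$$

$$\mathbb M[D(B)^2]\le\sum_{j\in B}s_j^2,\qquad\mathbb M[D(B)^4]^{1/2}\le12\sum_{j\in B}\rho_j^2.$$

*Proof.* Fix $p$. With $A$ the players to the left of $i$, we have $D_i=\xi_i\Delta_ig(X^A\setminus\{i\})$. The context is $p$-random and independent of $\xi_i$, and $\Pr(\xi_i\ne0)=2p(1-p)$. Integrating over $p$ gives the three identities.

The two coalitions in (4) are $p$-random, agree outside $B$, and are independent on $B$. Let $U=g(X)-\mathbb E_p[g(X)\mid X\setminus B]$. Then $\mathbb E_p[D(B)^2]=2\mathbb E_p[U^2]$. Applying (3) conditionally on $X\setminus B$ and integrating gives the first inequality.

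For the second, $\|D(B)\|_4\le2\|U\|_4$ at fixed $p$. Reveal the coordinates in $B$ one at a time to write $U$ as a sum of martingale differences $U_j$. Each $U_j$ is a conditional expectation of $g(X)-g(X^{\{j\}})$, so $\|U_j\|_4\le\|D_j\|_4$. Martingale differences satisfy $\|\sum_jU_j\|_4^2\le3\sum_j\|U_j\|_4^2$ (Rio, 2009). Hence

$$\mathbb E_p[D(B)^4]^{1/2}\le12\sum_{j\in B}\mathbb E_p[D_j^4]^{1/2}.$$

Minkowski's inequality in $L^2\big(dp/(2p(1-p))\big)$ finishes the proof. □

### A.1 Proof of Lemma 3.1

Condition on $X$, $Y$, and the order. Each leaf $i$ is reached from exactly one starting node: the deepest light node on its path from the root, or the root if there is none. Let $w_i$ be the corresponding value of $w$. Then $I=i$ has conditional probability $1/((L+1)w_i)$.

Let $\overline{\mathbb M}$ be $\mathbb M$ averaged over the order. For any function $F$ of the pair and the order that vanishes when $X=Y$,

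$$\mathbb E\big[WF\,\mathbf 1[I=i]\big]=\overline{\mathbb M}[F],\qquad\mathbb E\big[W^2F\,\mathbf 1[I=i]\big]=Z(L+1)\,\overline{\mathbb M}[w_iF].\tag{8}$$

Taking $F=\xi_iD_i$ proves the first claim.

For the second, let $v_\ell$ be the node of depth $\ell$ containing $i$, and let $E_\ell$ be the event that it is light. Then

$$w_i\le1+\sum_{\ell=1}^L2^{\ell-1}\mathbf 1[E_\ell].\tag{9}$$

Fix the order. The set $v_{\ell-1}\setminus\{i\}$ is the union of three possibly empty intervals: the parts $B_1,B_2$ of $v_\ell$ on either side of $i$, and the sibling $B_3$ of $v_\ell$. Increments telescope, so on $E_\ell$ we have $|D(B_1)+D_i+D(B_2)|\le|D(B_3)|$. Therefore

$$|D_i|\,\mathbf 1[E_\ell]\le|D(B_1)|+|D(B_2)|+|D(B_3)|.\tag{10}$$

By Lemma A.1,

$$\mathbb M\big[D_i^2\mathbf 1[E_\ell]\big]\le\min\Big\{s_i^2,\ 3\sum_{j\in v_{\ell-1}\setminus\{i\}}s_j^2\Big\}\le3\sum_{j\in v_{\ell-1}\setminus\{i\}}\min\{s_i^2,s_j^2\}.$$

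Under a uniform order, each $j\ne i$ lies in $v_{\ell-1}$ with probability $(2^{L-\ell+1}-1)/(2^L-1)\le2^{1-\ell}$. With (9), this gives

$$\overline{\mathbb M}[w_iD_i^2]\le s_i^2+3L\sum_{j\ne i}\min\{s_i^2,s_j^2\}\le3L\sum_j\min\{s_i^2,s_j^2\}.$$

Now use (8), $\delta^2=D_I^2$, and $Z\le2(L+1)$. □

### A.2 Proof of Theorem 5.1

Condition on $\boldsymbol\beta$. By (8), $W\delta^2\mathbf 1[I=i]$ has mean $s_i^2$, and $W\delta\delta'\mathbf 1[I=i]$ has mean $\phi_i(g)^2$. The difference is $\sigma_i^2(g)=\sigma_i^2(f)$, so the estimator is unbiased.

For a fixed order, Lemma A.1 bounds $\mathbb M[D_i^4\mathbf 1[E_\ell]]^{1/2}$ by $\rho_i^2$. By (10), Minkowski, and Cauchy–Schwarz, it is also at most $36\sum_{j\in v_{\ell-1}\setminus\{i\}}\rho_j^2$. Multiply the two bounds and average over the order as in Appendix A.1. This gives

$$\mathbb E\big[W^2\delta^4\mathbf 1[I=i]\big]\le72\Lambda\,\rho_i^2\sum_j\rho_j^2.$$

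Lemma 3.1 and $s_j\le\rho_j$ give $\mathbb E[W^2\delta^2\delta'^2\mathbf 1[I=i]]\le6\Lambda\rho_i^2\sum_j\rho_j^2$. Since $(\delta-\delta')^2\le2\delta^2+2\delta'^2$, the conditional squared error is at most $156\Lambda(\sum_j\rho_j^2)^2/m$.

Finally, $\beta_j$ is distributed as $\Delta_jf(S)$, so $\mathbb E[\rho_j^4]=(2\kappa_j+6)\sigma_j^4(f)\le8\kappa_j\sigma_j^4(f)$. Minkowski's inequality gives the stated bound. □

## B THE JUNTA SURROGATE

### B.1 Proof of Lemma 3.3

Let $R_p$ be a $p$-random subset of $[d]\setminus H$. For $z\subseteq H$, define

$$b_z(p)=p^{|z|}(1-p)^{r-|z|},\qquad m_z(p)=\mathbb E[g(z\cup R_p)],$$

$$u_z(p)=\sum_{k\notin H}\mathbb E\big[\Delta_kg((z\cup R_p)\setminus\{k\})^2\big]^{1/2}.$$

Minkowski's inequality gives

$$\sum_{z\subseteq H}\int_0^1b_z(p)\,u_z(p)^2\,dp\le\tau(H)^2.\tag{11}$$

The function $b_z$ increases up to $p_z=|z|/r$ and then decreases. Define $h(z)=m_z(p_z)$.

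Differentiating the multilinear expectation gives $|m_z'|\le u_z$. By (3) and Cauchy–Schwarz,

$$V_z(p):=\mathbb E\big[(g(z\cup R_p)-h(z))^2\big]\le p(1-p)u_z(p)^2+\Big|\int_{p_z}^pu_z(t)^2\,dt\Big|.$$

Let $O_t=[0,t]$ for $t<p_z$ and $O_t=[t,1]$ for $t>p_z$. For any weight $\omega\ge0$, exchanging integrals gives

$$\int_0^1\omega V_z\le\int_0^1u_z(t)^2\Big[t(1-t)\omega(t)+\int_{O_t}\omega\Big]dt.\tag{12}$$

For $\omega=b_z$, the bracket is at most $2b_z(t)$ by unimodality. Summing over $z$ and using (11) proves $\|g-h\|_\mu^2\le2\tau(H)^2$.

Next let $a=|z|\ge1$ and $\omega(p)=b_z(p)/p$. If $t>p_z\ge1/r$, then $\int_{O_t}\omega\le r\,b_z(t)$. If $t<p_z$, then $(r-a)t/(1-t)\le a$, so for $0\le x\le1$,

$$\frac{b_z(xt)}{b_z(t)}=x^a\Big(1+\frac{(1-x)t}{1-t}\Big)^{r-a}\le(xe^{1-x})^a\le xe^{1-x}.$$

It follows that $\int_{O_t}\omega\le(e-1)b_z(t)$. In both cases the bracket in (12) is at most $3r\,b_z(t)$. By symmetry, the same holds for $\omega(p)=b_z(p)/(1-p)$ when $z\ne H$. For $j\in H$, we conclude from (11) that

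$$s_j^2(g-h)\le2\sum_{z\ni j}\int_0^1\frac{b_zV_z}{p}\,dp+2\sum_{z\not\ni j}\int_0^1\frac{b_zV_z}{1-p}\,dp\le6r\,\tau(H)^2.\qquad\square$$

### B.2 Proof of Lemma 3.4

Let $h$ be given by Lemma 3.3, and write $\tau=\tau(H)$. For a game $u$, define

$$\mathrm{Inf}_u(A)=\int_0^1\mathbb E_p\big[(u(X)-u(X^A))^2\big]dp=2\,\mathbb E\big[\operatorname{Var}(u(X)\mid p,X\setminus A)\big].$$

This is nondecreasing in $A$ and at most $2\|u\|_\mu^2$. Let $\widehat{\mathrm{Inf}}_u(A)$ be its empirical version on the samples used to score $A$. Its square root is a seminorm in $u$. At most $2rL$ nodes are scored, each with fresh samples.

**The residual is small.** Let $\eta^2$ be the sum of $\widehat{\mathrm{Inf}}_{g-h}(A)$ over scored nodes. Then $\mathbb E[\eta^2]\le8rL\tau^2$, so $\eta^2\le160rL\tau^2$ with probability at least $0.95$.

**The junta is visible.** Fix $A$. Let $\gamma$ be the maximum of $|h(z)-h(z')|$ over $z,z'\subseteq H$ that agree outside $A$. When $|p-\frac12|\le\frac1{4r}$, every pattern on $H$ has probability at least $2^{-r-1}$. The maximizing pair then contributes at least $2^{-r-2}\gamma^2$ to the expected conditional variance. Integrating over these $p$ gives $\gamma^2\le4r2^r\,\mathrm{Inf}_h(A)$.

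Each term of $\widehat{\mathrm{Inf}}_h(A)$ is at most $\gamma^2$, so its variance is at most $4r2^r\,\mathrm{Inf}_h(A)^2$. By Chebyshev's inequality, $\widehat{\mathrm{Inf}}_h(A)<\frac12\mathrm{Inf}_h(A)$ has probability at most $16r2^r/M=1/(40rL)$. With probability at least $0.95$, this happens at no scored node.

**Discarded players are harmless.** Assume both events and let $j\in H\setminus J$. At some level, a node $A\ni j$ was discarded while $r$ other nodes were kept. These nodes are disjoint, so one kept node $A'$ contains no player of $H$. Its score equals $\widehat{\mathrm{Inf}}_{g-h}(A')\le\eta^2$. Therefore

$$\widehat{\mathrm{Inf}}_h(A)^{1/2}\le\widehat{\mathrm{Inf}}_g(A)^{1/2}+\eta\le\widehat{\mathrm{Inf}}_g(A')^{1/2}+\eta\le2\eta,$$

and $\mathrm{Inf}_h(\{j\})\le\mathrm{Inf}_h(A)\le8\eta^2$.

Both $\mathrm{Inf}_h(\{j\})$ and $s_j^2(h)$ are weighted sums of $\Delta_jh(z)^2$ over $z\subseteq H\setminus\{j\}$. Evaluating beta integrals, the ratio of the first weight to the second is

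$$\frac{2(|z|+1)(r-|z|)}{(r+1)(r+2)}\ge\frac1{3r}.$$

Hence $s_j^2(h)\le24r\eta^2$. By Lemma 3.3, $s_j(g)\le\sqrt{24r}\,\eta+\sqrt{6r}\,\tau\le65r\sqrt L\,\tau$. Finally,

$$\tau(J)\le\tau+\sum_{j\in H\setminus J}s_j(g)\le66r^2\sqrt L\,\tau.\qquad\square$$

### B.3 Proof of Theorem 3.5

Condition on $\boldsymbol\beta$ and $J$, and let $h$ be the $J$-junta of Lemma 3.3. The choice of $S_z$ gives

$$\mathbb E\|\hat h-h\|_\mu^2=\|g-h\|_\mu^2\le2\tau(J)^2.$$

Let $j\in J$ and let $S$ be a Shapley context for $j$. Compared with its probability under $\mu$, a pattern $z\ni j$ is $(r+1)/|z|$ times as likely for $(S\cup\{j\})\cap J$. A pattern $z\not\ni j$ is $(r+1)/(r-|z|)$ times as likely for $S\cap J$. Thus every $J$-junta $u$ satisfies $s_j^2(u)\le4r\|u\|_\mu^2$, and

$$\mathbb E[s_j^2(g-\hat h)]^{1/2}\le(\sqrt{6r}+\sqrt{8r})\,\tau(J)\le6\sqrt r\,\tau(J).$$

For $j\notin J$ we have $s_j(g-\hat h)=s_j(g)$. Minkowski's inequality gives $\mathbb E[(\sum_js_j(g-\hat h))^2]\le49r^3\tau(J)^2$. Since $\min\{x^2,y^2\}\le xy$ for $x,y\ge0$, Lemma 3.1 yields

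$$\mathbb E\big[\|\hat{\boldsymbol\phi}-\boldsymbol\phi(f)\|_2^2\ \big|\ \boldsymbol\beta,J\big]\le294\Lambda r^3\tau(J)^2/m.$$

Let $H$ be the $r$ players with largest $\sigma_j(f)$. By (6) and Minkowski, $\mathbb E[\tau(H)^2]\le2\tau_r(\boldsymbol\sigma(f))^2$. Let $E$ be the event in Lemma 3.4. Then

$$\mathbb E\big[\|\hat{\boldsymbol\phi}-\boldsymbol\phi(f)\|_2^2\,\mathbf 1[E]\big]=O\big(r^7L^4\tau_r(\boldsymbol\sigma(f))^2/m\big).$$

Markov's inequality and $\Pr(E)\ge0.9$ prove (7).

Given $n$, take $m=\lfloor n/(3(L+2))\rfloor$ and the largest $r\le d$ with $2561r^3L^22^r\le n/3$. Let $r^*$ attain the minimum in (2). If $n\ge CN\log^{12}n$ with $C$ large, then $d+1\le n/3$ and $r\ge\max\{r^*,1\}$. Since $r,L=O(\log n)$, the right side of (7) is $O(\tau_{r^*}^2\log^{12}n/n)$. This is at most $\epsilon^2$ for large $C$. Every step takes time polynomial in $n$. □

## C LOWER BOUNDS

### C.1 From Linear to Adaptive Estimators

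**Lemma C.1.** *Let $f$ be a centered Gaussian random game and $K$ a set of players. Fix an estimator and $T>0$. Suppose that, for every set $\mathcal Q$ of coalitions it can query in one run, every linear function of $f|_{\mathcal Q}$ has mean squared error at least $T$ for $(\phi_i(f))_{i\in K}$. Then the estimator's squared error on $K$ exceeds $T/20$ with probability at least $0.6$.*

*Proof.* Fix the internal randomness and one of the finitely many query sequences, with query set $\mathcal Q$. The event that the estimator makes exactly these queries is determined by $f|_{\mathcal Q}$, and so is its output on that event.

Given $f|_{\mathcal Q}$, the target is Gaussian with a fixed covariance. Its conditional mean is linear, so the covariance eigenvalues satisfy $\sum_j\lambda_j\ge T$. For a Gaussian vector $\mathbf z$ with this covariance and any mean, and for $t>0$,

$$\mathbb E\big[e^{-t\|\mathbf z\|^2}\big]\le\prod_j(1+2t\lambda_j)^{-1/2}\le(1+2tT)^{-1/2}.$$

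Taking $t=10/T$ gives $\Pr(\|\mathbf z\|^2\le T/20)\le\sqrt{e/21}<0.4$. Sum over query sequences. □

**Additive games.** Let $f(S)=\lambda\sum_{i\in S}\gamma_i$ with $\boldsymbol\gamma$ standard Gaussian. All Shapley variances vanish, and $\boldsymbol\phi(f)=\lambda\boldsymbol\gamma$. Fewer than $d$ queries leave one direction of $\boldsymbol\gamma$ unobserved, so Lemma C.1 applies with $T=\lambda^2$. Since $\lambda$ is arbitrary, $Q(\boldsymbol\sigma,\epsilon)\ge d$.

### C.2 Proof of Theorem 4.1

Make the players outside $K$ null and identify $K$ with $[k]$. For a nonempty proper $S\subset[k]$, put

$$\mathbf a_S=\mathbf 1_S-\frac{|S|}{k}\mathbf 1,\qquad\mathbf u_S=\mathbf a_S/\|\mathbf a_S\|,\qquad\text{where }\|\mathbf a_S\|^2=\frac{|S|(k-|S|)}k.$$

**The random game.** Fix an integer $q\ge1$. Let $\boldsymbol\Gamma\in(\mathbb R^k)^{\otimes(2q-1)}$ and $\boldsymbol\gamma\in\mathbb R^k$ have independent standard Gaussian entries. Set $f(\emptyset)=f([k])=0$ and

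$$f(S)=\|\mathbf a_S\|\,y_S,\qquad y_S=\big\langle\boldsymbol\Gamma,\mathbf u_S^{\otimes(2q-1)}\big\rangle+\sqrt k\,\langle\boldsymbol\gamma,\mathbf u_S\rangle.$$

For $|S|=s$, the coefficient of $f(S)$ in $\phi_i(f)$ is $1/(s\binom ks)$ if $i\in S$ and $-1/((k-s)\binom ks)$ otherwise. Hence

$$\boldsymbol\phi(f)=\sum_S\binom k{|S|}^{-1}y_S\,\mathbf u_S.\tag{13}$$

**Its variances.** The part of $f$ involving $\boldsymbol\gamma$ is additive and does not affect Shapley variances. Call the other part $G$. Write $\mathbf a,\mathbf a'$ for the vectors of $S$ and $S\cup\{i\}$, and $\theta$ for their cosine. Since $1-\theta^{2q-1}\le(2q-1)(1-\theta)$ on $[-1,1]$,

$$\mathbb E[\Delta_iG(S)^2]=(\|\mathbf a\|-\|\mathbf a'\|)^2+2\|\mathbf a\|\|\mathbf a'\|(1-\theta^{2q-1})\le2q\|\mathbf a-\mathbf a'\|^2\le2q.$$

The bound also holds at the empty and full coalitions, where one vector is zero. Thus

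$$\mathbb E[\sigma_i^2(f)]\le2q.\tag{14}$$

Each $\sigma_i^2(f)$ is a nonnegative combination of independent squared standard Gaussians. Jensen's inequality and (14) give $\mathbb E\exp(\sigma_i^2(f)/(8q))\le\sqrt2$. By a union bound, with probability at least $0.9$,

$$\max_i\sigma_i^2(f)\le8q\ln(20k).\tag{15}$$

**Linear estimators.** For $1\le s<k$, let $\mathbf M_s$ be the average of $\mathbf u_S^{\otimes q}(\mathbf u_S^{\otimes q})^\top$ over sets of size $s$. This matrix is positive semidefinite with trace one. For independent uniform sets $S,S'$ of size $s$,

$$\eta_s:=\|\mathbf M_s\|_F^2=\mathbb E\big[\langle\mathbf u_S,\mathbf u_{S'}\rangle^{2q}\big].$$

Let $b$ be the number of sizes with $\eta_s\le1/(4n)$.

Consider a linear estimator $\sum_Sy_S\mathbf w_S$, where $\mathbf w_S\in\mathbb R^k$ vanishes outside a set $\mathcal Q$ of at most $n$ nonempty proper coalitions. Put $\mathbf e_S=\binom k{|S|}^{-1}\mathbf u_S-\mathbf w_S$ and define the square matrix

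$$\mathbf B=\sum_S\big(\mathbf e_S\otimes\mathbf u_S^{\otimes(q-1)}\big)\big(\mathbf u_S^{\otimes q}\big)^\top.$$

By (13), the mean squared error is

$$R=\|\mathbf B\|_F^2+k\Big\|\sum_S\mathbf e_S\mathbf u_S^\top\Big\|_F^2\ge\|\mathbf B\|_F^2+(\operatorname{tr}\mathbf B)^2.$$

The inequality holds because the second matrix is $k\times k$ and has the same trace as $\mathbf B$.

Let $\mathbf P$ project orthogonally onto the span of $\{\mathbf u_S^{\otimes q}:S\in\mathcal Q\}$. Multiplying by $\mathbf I-\mathbf P$ removes every term containing $\mathbf w_S$, so

$$\operatorname{tr}\big(\mathbf B(\mathbf I-\mathbf P)\big)=\sum_{s=1}^{k-1}\big(1-\operatorname{tr}(\mathbf M_s\mathbf P)\big)\ge\frac b2.$$

Here each summand is nonnegative, and $\operatorname{tr}(\mathbf M_s\mathbf P)\le\sqrt{n\eta_s}$. The left side is also at most $|\operatorname{tr}\mathbf B|+\sqrt n\|\mathbf B\|_F\le\sqrt{(n+1)R}$. Therefore

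$$R\ge\frac{b^2}{4(n+1)}.\tag{16}$$

Multiply $f$ by $\min_{i\in K}\sigma_i/\sqrt{8q\ln(20k)}$. By (15), (16), and Lemma C.1, with probability at least $1/2$ the game lies in $\mathcal G(\boldsymbol\sigma)$ and the squared error on $K$ is at least

$$\frac{b^2\min_{i\in K}\sigma_i^2}{640\,q\,(n+1)\ln(20k)}.\tag{17}$$

Some fixed game in $\mathcal G(\boldsymbol\sigma)$ therefore has this error with probability at least $1/2$. It remains to choose $q$.

**Large sets.** For sets of size $s$,

$$\langle\mathbf u_S,\mathbf u_{S'}\rangle=\frac{|S\cap S'|-s^2/k}{s(k-s)/k}.$$

Sampling without replacement satisfies $\Pr(||S\cap S'|-s^2/k|\ge t)\le2e^{-2t^2/s}$ (Hoeffding, 1963). For $k/4\le s\le k/2$, this gives $\Pr(|\langle\mathbf u_S,\mathbf u_{S'}\rangle|\ge\theta)\le2e^{-k\theta^2/8}$. Integrating the tail, and taking complements for larger sizes,

$$\eta_s\le2(8q/k)^q\qquad\text{for }k/4\le s\le3k/4.\tag{18}$$

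If $k\ge16\lceil\log_28n\rceil$, take $q=\lceil\log_28n\rceil$. Then $b\ge k/2$. Since $k\le n$, (17) gives the claim with $\log^2n$.

**Small sets.** Otherwise $k=O(\log n)$. Take $q=k^2$ and $s=k/2$. Unless $S'$ is $S$ or its complement, $|\langle\mathbf u_S,\mathbf u_{S'}\rangle|\le1-4/k$. Hence

$$\eta_{k/2}\le2\binom k{k/2}^{-1}+e^{-8k}\le3\binom k{k/2}^{-1}\le\frac1{4n}.$$

So $b\ge1$. Since $k^4\ln(20k)=O(\log^5n)$, (17) gives the claim. □

### C.3 Proofs of the Corollaries

*Proof of Corollary 4.3.* Averaging $m=\lfloor(n-2)/(d-1)\rfloor$ permutations has expected squared error at most $V/m=O(dV/n)$.

For the lower bound, take an even $k\in\{d-1,d\}$ and $q=\lceil a\rceil+1$. For large $d$, (18) gives $b\ge k/2$. By (14), $\sum_i\sigma_i^2(f)\le20qk$ with probability at least $0.9$. Multiply $f$ by $\sqrt{V/(20qk)}$ and apply (16) and Lemma C.1. Some admissible game has squared error $\Omega(kV/(qn))$ with probability at least $1/2$. □

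*Proof of Corollary 4.4.* Fix $2k\le j\le d$. From the $j$ players with largest $\sigma_i$, remove any that are among the $k$ players with largest $e_i$. Remove one more if needed to make the size even. The remaining set $K$ has size at least $j/3$ and at least $16\lceil\log_28n\rceil$, so Theorem 4.1 gives

$$|K|\,e_{(k)}\ge\frac{c|K|^2\sigma_{(j)}^2}{n\log^2n}.$$

Thus $j\sigma_{(j)}^2\le Ce_{(k)}n\log^2n$ for every $j\ge2k$. The claim follows from

$$\sum_j\min\{\sigma_{(2k)}^2,\sigma_j^2\}=2k\sigma_{(2k)}^2+\sum_{j>2k}\sigma_{(j)}^2\le(1+\ln d)\max_{j\ge2k}j\sigma_{(j)}^2.\qquad\square$$

### C.4 Proof of Theorem 4.5

Let $H$ be a set of $k=\lceil C\log n\rceil\le d/16$ players. Group the other players into disjoint pairs $(i_t,j_t)$, leaving at most one unpaired. With $\psi(x)=\max\{0,1-4|x-\frac12|\}$, define

$$f(S)=\psi(|S|/d)\Big[\zeta(S\cap H)+\sum_t\gamma_t\big(\mathbf 1[i_t\in S]-\mathbf 1[j_t\in S]\big)\Big],$$

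where the $\zeta(z)\sim\mathcal N(0,1)$ and $\gamma_t\sim\mathcal N(0,1/n)$ are all independent.

**Variances.** The bracket has variance at most $2$, and $\psi$ is $4$-Lipschitz. So $\mathbb E[\Delta_jf(S)^2]^{1/2}$ is at most $3$ for $j\in H$, and at most $4\sqrt2/d+n^{-1/2}\le7/d$ otherwise. Hence $\sum_j\sigma_j(f)\le20(3k+7)$ with probability at least $0.95$.

**Shapley values.** The difference $\phi_i-\phi_j$ is the mean of $f(S\cup\{i\})-f(S\cup\{j\})$ over $S\subseteq[d]\setminus\{i,j\}$, with $|S|$ uniform on $\{0,\dots,d-2\}$ and $S$ uniform given its size. Therefore

$$\phi_{i_t}(f)-\phi_{j_t}(f)=\theta\gamma_t,\qquad\theta=\frac2{d-1}\sum_{s=1}^{d-1}\psi(s/d)\ge\frac13.$$

**Observations.** Only sizes in $(d/4,3d/4)$ give nonzero values. Revealing the players of $H$ one at a time shows that a uniform coalition of such a size has any given pattern on $H$ with probability at most $0.8^k$.

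Consider the first $n$ coalitions in each of these orderings. Any two have equal or complementary patterns with probability at most $4\cdot0.8^k$. There are at most $(nd)^2\le n^3$ pairs. For large $C$, no such coincidence occurs with probability at least $0.95$.

Fix orderings with no coincidence. Any $n$ reads give at most $2n$ informative values, each containing its own independent $\zeta$. Even given all other coefficients $\gamma_{t'}$, the conditional variance of $\gamma_t$ is then at least $1/(n+2n)$. Every linear estimator therefore has mean squared error at least $\sum_t\theta^2/(6n)=\Omega(d/n)$.

By Lemma C.1 and a union bound, with probability at least $1/2$ the game satisfies the variance bound and the squared error is $\Omega(d/n)$. Averaging over the game gives the theorem. □
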